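\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\newcommand{\nR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\tran}{^{\mathrm{T}}}

\begin{document}

\title{AC Loops and Price Taking: Size Thresholds for Randomized Nodal Pricing in Lossless Hybrid AC/DC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodal pricing is efficient if all participants take prices as given, yet a bus often hosts only one of them. We determine, up to logarithmic factors, how small participants must be for this premise to be enforceable. In the worst case, the answer is set by the number $\ell$ of independent AC loops. We consider a lossless hybrid AC/DC grid with $m$ branches under DC power flow, a reference bus that provides balancing, and convex bids that permit not trading. The size of a participant is its capacity divided by the transfer capability between its bus and the reference bus. We construct a random, bid-independent reduction of the branch ratings that preserves a fraction $1-2\delta$ of the welfare. With it, no bid changes the distribution of the vector of locational marginal prices by more than $\varepsilon$ in total variation, provided that sizes are at most a constant times $\delta\varepsilon/(\sqrt{1+\ell}\,\log^{3/2}m)$. For the hybrid architecture of Hotz and Utschick, in which $\ell=0$, this threshold has the optimal worst-case order for fixed $\delta$. In contrast, there are sparse meshed AC grids in which generators of size $O(\sqrt{\log\ell/\ell})$ can profit from withholding under every pricing rule. Breaking the AC loops with HVDC thus reduces a polynomial requirement to a polylogarithmic one. The positive result extends to small nonconvex bids. It also extends to lossy, shunt-free AC lines in the hybrid architecture, given flow headroom, an exact relaxation, and a small over-satisfaction of loads.
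\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocational} marginal prices (LMPs) support a welfare-maximizing dispatch under \emph{perfect competition}. This premise is hard to justify in a congested grid. A generator behind a binding line may set its local price, however small it is compared to the rating of that line. Loop flows create further opportunities~\cite{Cardell}, and transmission rights give participants a stake in the prices at other buses~\cite{Joskow}. The resulting bidding game need not have a Nash equilibrium~\cite{Tang}. Efficiency bounds are known for parametrized supply functions, in terms of market shares, residual supply, and flow limits~\cite{Lin,Xiao}.

The classical justification of price taking lets the market for every good grow large~\cite{Roberts,Cole}. This does not describe a nodal market, where the number of goods can be as large as the number of participants. Another approach computes prices under differential privacy, which makes truthful bidding approximately optimal~\cite{McSherry,Hsu,Rogers}. The closest work is that of Hsu, Huang, Roth, and Wu~\cite{Hsu}. Their bound on the constraint violation is proportional to the Euclidean norm of a participant's effect on all constraints. For network flows, this norm grows with the square root of the path length and can be polynomial in the size of the grid.

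Hotz and Utschick proposed a \emph{hybrid architecture}, in which AC lines are converted to HVDC until the AC subgrid is a tree~\cite{Hotz16}. Assuming perfect competition, they showed in~\cite{Hotz} that a second-order cone (SOC) relaxation yields its LMPs unless the price profile is pathological. They also observed in simulations that its nodal markets are less separated. This work shows that the architecture bears on the premise itself. It permits price taking under a polylogarithmic size condition, whereas meshed grids can require a polynomial one.

\subsection{Contributions and Outline}

Section~\ref{sec:model} describes the model, which is lossless, has a balancing reference bus, and allows every participant not to trade. Section~\ref{sec:taking} defines the \emph{influence} of a participant on the prices. Section~\ref{sec:rule} introduces ordinary LMP clearing with randomly reduced ratings and bounds the influence in terms of the underlying density.

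Section~\ref{sec:design} constructs this density and contains the main result, Theorem~\ref{thm:main}. For convex bids and a relative welfare loss of $2\delta$, a participant of size $s$ has influence $O(s\sqrt{1+\ell}\,\log^{3/2}m/\delta)$. Topology, ratings, reactances, congestion, and the number of participants per bus are arbitrary. The key step is Theorem~\ref{thm:routing}, a linear routing whose factorization norm is $O(\sqrt{1+\ell}\,\log m)$ when every bus is scaled by its own transfer capability.

Section~\ref{sec:limits} proves worst-case limits for all pricing rules. The factor $\log^{3/2}m$ is necessary for $\ell=0$, which we deduce from a recent theorem on private counting~\cite{Larsen}. The factor $\sqrt{\ell}$ is necessary up to $\sqrt{\log\ell}$ on a family of AC grids of degree at most four. Section~\ref{sec:ac} treats lossy AC lines in the hybrid architecture under additional assumptions, and Section~\ref{sec:conclusion} summarizes the findings.

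Several tools are borrowed. A random linear term in an optimization problem is known as objective perturbation~\cite{Chaudhuri}. Gaussian noise shaped by a matrix factorization goes back to work such as~\cite{Nikolov}, and dyadic noise on a path to~\cite{Dwork,Chan}. The directional variation of a density also underlies recent work on vector balancing~\cite{Guo}. Other sources are credited where they are used.

\subsection{Notation}

The $j$th standard basis vector is $e_j$ and the Euclidean norm is $\|\cdot\|$. For vectors, absolute values and inequalities apply to each entry. The total variation distance of two distributions is the largest difference of the probabilities that they assign to an event. The \emph{factorization norm} $\gamma_2(A)$ is the smallest $\gamma$ such that $A=UV$, where the rows of $U$ have norm at most $1$ and the columns of $V$ have norm at most $\gamma$. It is a norm, it bounds the magnitude of every entry of $A$, and it is semidefinite representable.

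\section{System Model}\label{sec:model}

The grid has buses $1,\ldots,n$, a reference bus $0$, and $m$ branches with ratings $c\in\nR^m$, $c>0$. A branch is either an AC line with positive reactance or a controllable HVDC line. The AC subgrid connects all buses and has $\ell$ independent loops. Under DC power flow, the feasible injections at the buses $1,\ldots,n$ form the set
\begin{equation}\label{eq:K}
\sK=\{Bf:\ |f|\le c,\ Zf=0\}.
\end{equation}
Here, $B\in\nR^{n\times m}$ is the incidence matrix without the row of bus $0$. The $\ell$ rows of $Z$ state Kirchhoff's voltage law for a basis of the AC loops. The set $\sK$ is compact, convex, and symmetric, and has $0$ in its interior.

The hybrid architecture is the case $\ell=0$. For lossless lines and regulated voltage magnitudes, \eqref{eq:K} is then exact, since the angle differences on a tree can be chosen independently.

The reference bus balances the system at a fixed price. Subtracting it from all prices and marginal costs, we take it to be zero. A limited balancing reserve is modeled by attaching bus $0$ through one branch of the corresponding rating. The \emph{transfer capability} of bus $j$ is
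\begin{equation}
\tau_j=\max\{t:\ te_j\in\sK\}>0 .
\end{equation}
For $\ell=0$, it is the minimum capacity of a cut between $j$ and $0$.

There are finitely many participants. Participant $p$ has a known capacity vector $a_p\in\nR^n$, $a_p\ge0$, which may involve several buses. Its \emph{size} is
\begin{equation}
s_p=\sum_{j=1}^n [a_p]_j/\tau_j .
\end{equation}
A \emph{bid} consists of a compact set $\sX_p\subset\{y:|y|\le a_p\}$ of injections and a lower semicontinuous cost $C_p:\sX_p\to\nR$, where $0\in\sX_p$ and $C_p(0)=0$. Consumption is a negative injection and benefit is a negative cost. Both $\sX_p$ and $C_p$ are convex unless stated otherwise. The true characteristic of a participant has the same form, with infinite cost outside its set.

For a price vector $\lambda\in\nR^n$, the profit function and the maximum congestion rent are
\begin{align}
\pi_p(\lambda)&=\max_{y\in\sX_p}\ \lambda\tran y-C_p(y),\label{eq:profit}\\
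h(\lambda)&=\max_{w\in\sK}\ -\lambda\tran w .\label{eq:rent}
\end{align}
Both are finite, convex, and nonnegative. A maximizer in~\eqref{eq:profit} is a \emph{best response}. The optimal welfare $W^\star$ is the maximum of $-\sum_pC_p(y_p)$ subject to $y_p\in\sX_p$ and $\sum_py_p\in\sK$. By~\eqref{eq:profit} and~\eqref{eq:rent},
\begin{equation}\label{eq:weak}
W^\star\le h(\lambda)+\sum_p\pi_p(\lambda)\qquad\text{for all }\lambda .
\end{equation}

Converting AC lines to HVDC lines of equal rating can only enlarge $\sK$. Such an upgrade therefore does not decrease $W^\star$ and does not increase any size.

\section{Price Taking}\label{sec:taking}

\begin{definition}
Fix the grid and the capacity vectors. A \emph{pricing rule} assigns to every profile of bids a random price vector $\lambda$ and best responses $y_p$ to it, such that $\sum_py_p\in\sK$ almost surely. The \emph{influence} of participant $p$ is the supremum of the total variation distance between the distributions of $\lambda$ under two profiles that differ only in the bid of $p$.
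\end{definition}

By the triangle inequality, a coalition changes the distribution by at most the sum of the influences of its members. A small influence limits the gain from strategic bidding, also for holders of transmission rights or other contracts.

\begin{lemma}\label{lem:truth}
Let $p$ have influence at most $\varepsilon$ and hold a contract that pays an arbitrary measurable amount $\psi(\lambda)$. Fix the other bids. Let $\Pi$ and $\Pi'$ be its true total profit under its truthful bid and under any other bid. Then
\begin{equation}\label{eq:truth}
\Pr(\Pi'>t)\le\Pr(\Pi>t)+\varepsilon\qquad\text{for all }t\in\nR .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ and $\lambda'$ be the respective prices and let $\pi_p$ be the true profit function. Then $\Pi=\pi_p(\lambda)+\psi(\lambda)$ and $\Pi'\le\pi_p(\lambda')+\psi(\lambda')$.
\end{IEEEproof}

\section{Nodal Pricing using Random Derating}\label{sec:rule}

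In this section, $\sK$ may be any compact convex set that contains a compact, convex, and symmetric set $\sK_0$ with nonempty interior. For the model~\eqref{eq:K}, we take $\sK_0=\sK$.

\subsection{Pricing Rule}

Fix $\delta\in(0,1/2]$ and a log-concave probability density $\varphi$ that vanishes outside $\sK_0$. After the bids are submitted, the operator draws a \emph{virtual load} $\zeta$ from $\varphi$ and solves
\begin{subequations}\label{eq:rule}
\begin{align}
\underset{y_p\in\sX_p,\ w\in\sK}{\text{maximize}}\quad&-\sum_pC_p(y_p)\\
\text{subject to}\quad&\sum_py_p=(1-\delta)w+\delta\zeta .\label{eq:balance}
\end{align}
\end{subequations}
The prices are the dual variables of~\eqref{eq:balance}, i.e., they minimize
\begin{equation}\label{eq:dual}
(1-\delta)h(\lambda)+\sum_p\pi_p(\lambda)-\delta\zeta\tran\lambda .
\end{equation}
Almost surely, $-\delta\zeta$ is interior to $(1-\delta)\sK$. Then~\eqref{eq:dual} is coercive and has a minimizer $\lambda$. Its optimality condition provides best responses $y_p$ and a maximizer $w$ in~\eqref{eq:rent} that satisfy~\eqref{eq:balance}. These solve~\eqref{eq:rule}.

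The virtual load is never served. In the model~\eqref{eq:K}, write $\zeta=B\eta$ with $|\eta|\le c$ and $Z\eta=0$. Then~\eqref{eq:rule} is the usual market clearing with the branch limits $|f-\delta\eta|\le(1-\delta)c$. Each directional rating is thus reduced by a random fraction of at most $2\delta$.

\begin{theorem}\label{thm:welfare}
Almost surely, $y=\sum_py_p$ lies in $\sK$, the operator's surplus $-\lambda\tran y$ is at least $(1-2\delta)h(\lambda)\ge0$, and the welfare with respect to the bids is at least $(1-2\delta)W^\star$.
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:balance}, $y$ is a convex combination of points of $\sK$. As $-\zeta\in\sK$, we have $\lambda\tran\zeta\le h(\lambda)$, and hence
\[
-\lambda\tran y=(1-\delta)h(\lambda)-\delta\lambda\tran\zeta\ge(1-2\delta)h(\lambda).
\]
The welfare equals $\sum_p\pi_p(\lambda)-\lambda\tran y$. The last claim follows from $\pi_p\ge0$ and~\eqref{eq:weak}.
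\end{IEEEproof}

\subsection{Distribution of the Prices}

The variation of $\varphi$ in the direction of bus $j$ is
\begin{equation}\label{eq:var}
v_j(\varphi)=2\int_{e_j^\perp}\ \sup_{t\in\nR}\varphi(z+te_j)\,\mathrm{d}z .
\end{equation}

\begin{theorem}\label{thm:law}
The minimizer of~\eqref{eq:dual} is almost surely unique, and the influence of participant $p$ is at most $\delta^{-1}\sum_j[a_p]_j\,v_j(\varphi)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:law}.
\end{IEEEproof}

No smoothness or strict convexity of the bids is needed. It remains to find a density that varies slowly at every bus although the grid can carry each of its realizations.

\section{Design of the Virtual Load}\label{sec:design}

\subsection{Routing}

Independent virtual loads at the buses are wasteful, because on a path they accumulate to flows that are $\sqrt n$ times larger. Suitable correlations are obtained from a \emph{routing}, i.e., a matrix $R\in\nR^{m\times n}$ with $BR=I$ and $ZR=0$. Let
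\[
C=\diag(c),\quad T=\diag(\tau),\quad L=\lfloor\log_2n\rfloor+1 .
\]

\begin{theorem}\label{thm:routing}
Every grid of the form~\eqref{eq:K} has a routing $R$ with
\[
\gamma_2(C^{-1}RT)\le4L(1+\sqrt\ell\,).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:routing}.
\end{IEEEproof}

The bound does not depend on the spread of the ratings or of the transfer capabilities. In particular, a bus may owe its transfer capability to many weak branches.

Take a factorization $C^{-1}RT=UV$ that attains the factorization norm. As $R$ has full column rank, so does $V$, and
\begin{equation}
M=2\ln(4m)\,T^{-1}V\tran VT^{-1}
\end{equation}
is positive definite. Let $\varphi$ be the centered Gaussian density with covariance $M^{-1}$, conditioned on $\sK$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=10\,L\,(1+\sqrt\ell\,)\sqrt{\ln(4m)} .
\end{equation}

\begin{lemma}\label{lem:noise}
The unconditioned Gaussian vector lies in $\sK$ with probability at least $1/2$. For all $j$, both $\sqrt{[M]_{j,j}}$ and $v_j(\varphi)$ are at most $\Gamma/\tau_j$.
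\end{lemma}
\begin{IEEEproof}
Let $\zeta$ be the unconditioned vector and let $u$ be row $k$ of $U$. The variance of $[R\zeta]_k/c_k$ is
\[
\frac{uV(V\tran V)^{-1}V\tran u\tran}{2\ln(4m)}\le\frac1{2\ln(4m)} .
\]
Thus $|[R\zeta]_k|>c_k$ has probability at most $1/(2m)$, and a union bound gives the first claim. By Theorem~\ref{thm:routing},
\[
\sqrt{[M]_{j,j}}\le4\sqrt2\,L(1+\sqrt\ell\,)\sqrt{\ln(4m)}/\tau_j .
\]
The variation~\eqref{eq:var} of the Gaussian density is $\sqrt{2[M]_{j,j}/\pi}$, and $\varphi$ is at most twice that density. Finally, $16/\sqrt\pi<10$.
\end{IEEEproof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Consider any grid of the form~\eqref{eq:K}, convex bids as in Section~\ref{sec:model}, and $\delta\in(0,1/2]$. With the above density, the rule~\eqref{eq:rule} has the following properties.
\begin{itemize}
\item[(a)] Almost surely, the dispatch is feasible, every participant obtains a best response, and the operator's surplus is nonnegative.
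\item[(b)] Almost surely, the welfare with respect to the bids is at least $(1-2\delta)W^\star$.
\item[(c)] The influence of participant $p$ is at most $\Gamma s_p/\delta$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Combine Theorems~\ref{thm:welfare} and~\ref{thm:law} with Lemma~\ref{lem:noise}.
\end{IEEEproof}

For the hybrid architecture, $\Gamma=O(\log^{3/2}m)$. By the last observation of Section~\ref{sec:model}, this applies after the upgrade of any AC grid, for every choice of the AC tree, and with the sizes measured in the original grid.

The density depends only on the grid. A routing of minimum factorization norm is found by one semidefinite program of polynomial size, and rejection sampling then needs at most two trials on average. The constants are not optimized. For a hybrid architecture on the Polish grid of~\cite{Hotz}, \eqref{eq:Gamma} gives $\Gamma\approx370$. The guarantee therefore concerns small resources and not large power plants.

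\subsection{Equilibria and Nonconvex Bids}

By Lemma~\ref{lem:truth}, truthful bidding is nearly dominant for small participants. In the hybrid architecture, the welfare bound also survives strategic bidding.

\begin{corollary}\label{cor:nash}
Let $\ell=0$ and let each participant be located at one bus, with capacity $\bar a_p$. Let all true and all admissible cost functions be $\bar\lambda$-Lipschitz. In every pure or mixed Nash equilibrium under the rule of Theorem~\ref{thm:main}, the expected true welfare is at least
\[
(1-2\delta)W^\star-\frac{2\bar\lambda\Gamma}{\delta}\sum_ps_p\bar a_p ,
\]
where $W^\star$ refers to the true characteristics.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{apx:nash}.
\end{IEEEproof}

Nonconvex bids, such as block bids, are commonly settled with side payments or markups, cf.~\cite{Ahunbay}. A size condition of the same order makes both unnecessary.

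\begin{corollary}\label{cor:nonconvex}
There is an absolute constant $\kappa>0$ such that the following holds. If $\Gamma s_p\le\kappa\delta$ for all $p$, then there is a pricing rule for bids with nonconvex $\sX_p$ and $C_p$ that satisfies (a) and (b) of Theorem~\ref{thm:main}, with influences at most $2\Gamma s_p/\delta$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{apx:nonconvex}.
\end{IEEEproof}

\section{Limits of Arbitrary Pricing Rules}\label{sec:limits}

The following bounds hold for every pricing rule, irrespective of its welfare, its surplus, and its computational effort. They use two bids for a participant with capacity $s$ at bus $j$. The \emph{seller bid} has the cost $y^2/(2s)$ on $[0,s]$, and the \emph{buyer bid} has the cost $y+y^2/(2s)$ on $[-s,0]$. With
\[
\sigma_j=\min\{1,\max\{0,\lambda_j\}\},
\]
their unique best responses are $s\sigma_j$ and $s(\sigma_j-1)$.

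\subsection{Hybrid Architecture}

Bairaktari, Dahl, and Larsen~\cite[Th.~1]{Larsen} proved a lower bound for private counting, of which we need the following special case. There are constants $\varepsilon_0,\kappa_0>0$ such that, for all sufficiently large $n$, the following holds. Suppose that the distribution of a randomized estimate of the $n$ prefix sums of $x\in\{0,1\}^n$ changes by at most $\varepsilon_0$ in total variation whenever one bit of $x$ changes. Then, for some $x$, its expected maximum error is at least $\kappa_0\log^{3/2}n$.

\begin{theorem}\label{thm:path}
Let $n$ be sufficiently large and $0<\varepsilon\le\varepsilon_0$. Consider the path $1,2,\ldots,n,0$ with unit ratings and $q=\lfloor\varepsilon_0/\varepsilon\rfloor$ participants of size $s$ at each of the buses $1,\ldots,n$. If a pricing rule keeps all influences at most $\varepsilon$, then
\[
s\le\frac{2\varepsilon}{\varepsilon_0\kappa_0\log^{3/2}n}.
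\]
\end{theorem}
\begin{IEEEproof}
Here $\tau_j=1$. Let all participants at bus $j$ submit the seller bid if $x_j=0$ and the buyer bid if $x_j=1$. The flow that leaves bus $i$ toward the reference bus is $qs\sum_{j\le i}(\sigma_j-x_j)$. Hence, the prefix sums of $\sigma$ estimate those of $x$ with an error of at most $1/(qs)$. One bit changes their distribution by at most $q\varepsilon\le\varepsilon_0$. Thus $1/(qs)\ge\kappa_0\log^{3/2}n$, and $q\ge\varepsilon_0/(2\varepsilon)$ completes the proof.
\end{IEEEproof}

For fixed $\delta$, the worst-case size threshold of the hybrid architecture is therefore of the exact order $\varepsilon/\log^{3/2}m$.

\subsection{Meshed AC Grids}

In meshed grids, the obstruction is polynomial. It already concerns the price at a participant's own bus and the profit from plain withholding.

\begin{theorem}\label{thm:mesh}
Let $d\ge1$ and $N=2^d$. There is an AC grid with $n=N(2d+3)$, $\ell=N(2d+1)$, identical reactances, bus degrees at most four, and $N$ distinguished \emph{terminal} buses that has the following properties.
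\begin{itemize}
\item[(a)] Let $0<\varepsilon\le1/2$ and place $\lfloor1/(2\varepsilon)\rfloor$ participants of size $s$ at each terminal. Suppose that, under some pricing rule, no participant can change the distribution of the price at its own bus by more than $\varepsilon$. Then $s\le12\varepsilon/\sqrt N$.
\item[(b)] Place one generator and one consumer of size $s\ge100/\sqrt N$ at each terminal. For every pricing rule, there is a profile of convex bids in which some generator can deviate from its truthful bid such that, without any contract,
\[
\Pr(\Pi'>0.14s)\ge\Pr(\Pi>0.14s)+7/8 .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:mesh}.
\end{IEEEproof}

Since $N\ge\ell/(3\log_2\ell)$ and $m\le3\ell$, Theorem~\ref{thm:main} is tight on these grids up to logarithmic factors. The construction uses $N$ lines with very small ratings, so it is a worst case and not a description of typical grids.

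It also displays the effect of the upgrade. For $s=100/\sqrt N$, every pricing rule on the AC grid violates~\eqref{eq:truth} for all $\varepsilon<7/8$. After a conversion to the hybrid architecture with unchanged ratings, the same participants satisfy~\eqref{eq:truth} with $\varepsilon=O(d^{3/2}/(\delta\sqrt N))$, which tends to zero for fixed $\delta$.

\section{Lossy AC Lines in the Hybrid Architecture}\label{sec:ac}

Section~\ref{sec:rule} needs only convexity, so it applies to SOC-based pricing as in~\cite{Hotz}. We give the details for an AC tree without shunts and transformers, with lossless HVDC lines.

Bus $i$ has the squared voltage magnitude $u_i\in[V_{\min}^2,V_{\max}^2]$, where $V_{\min}>0$. AC branch $k$ from $i$ to $j$ has the impedance $z_k$, with resistance $r_k>0$ and nonnegative reactance. It carries the squared current $J_k\in[0,\bar I_k^2]$ and the complex power $S_k$ at its midpoint. It draws $S_k+z_kJ_k/2$ from bus $i$ and $-S_k+z_kJ_k/2$ from bus $j$. With $\bar u_k=(u_i+u_j)/2$, the relaxation reads
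\begin{subequations}\label{eq:soc}
\begin{align}
u_i-u_j&=2\real(z_k^\ast S_k),\\
g_k:=J_k\big(\bar u_k-|z_k|^2J_k/4\big)-|S_k|^2&\ge0 .
\end{align}
\end{subequations}
The quantity $|z_k|^2g_k$ is the determinant of the $2\times2$ voltage matrix of the branch. On a tree, a state with $g_k=0$ for all $k$ is therefore an exact AC state.

Only active power is traded. The operator controls the reactive injections and the active injection at bus $0$ within given bounded intervals. We assume that it does so at no cost. Bids refer to deviations from a public base schedule. Let $\sK_{\mathrm{ac}}$ be the compact convex set of deviations that are feasible in the relaxation.

\begin{definition}
A vector $c>0$ is a \emph{headroom} if $\{Bf:|f|\le c\}\subset\sK_{\mathrm{ac}}$.
\end{definition}

A headroom can be read off a relaxed state for the base schedule. Add the real flows $f$ to this state and keep $u_0$ and all $J_k$ fixed. The $u_i$ then move by at most $\nu$, the largest sum of $2r_kc_k$ along an AC path from bus $0$. Thus $c$ is a headroom if the voltage limits have slack $\nu$, the HVDC lines and bus $0$ can accept the added flows, and
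\[
(|S_k|+c_k)^2\le J_k\big(\bar u_k-\nu-|z_k|^2J_k/4\big)
\]
on all AC branches. The last condition means that the base schedule provides for the losses of the added flows.

\begin{theorem}\label{thm:ac}
Let $c$ be a headroom. Compute $\tau$, $\varphi$, and $\Gamma$ from~\eqref{eq:K} with the ratings $c$ and $\ell=0$, and apply~\eqref{eq:rule} with $\sK=\sK_{\mathrm{ac}}$. Then Theorem~\ref{thm:main} holds, where feasibility and $W^\star$ refer to the relaxation.

Suppose further that $|z_k|\bar I_k\le V_{\min}$ on all AC branches and that the optimal $w$ stems from a state with all $g_k=0$. Then an exact AC state within all voltage and branch limits realizes the dispatch, provided that each end of each AC branch $k$ absorbs an additional complex power $z_k\rho_k$, where
\[
0\le\rho_k\le6\delta\,(V_{\max}/V_{\min})^2\,\bar I_k^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:ac}.
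\end{IEEEproof}

The hypothesis on $w$ is the exactness property studied in~\cite{Hotz}. The required over-satisfaction of loads is a fraction $O(\delta)$ of the losses at the current limit. We do not show that it can be avoided.

\section{Conclusion}\label{sec:conclusion}

Price taking in a nodal market does not require many participants at each bus. In the lossless model, it can be enforced by a random reduction of the ratings once every participant is small relative to the transfer capability of its bus. The required ratio is of the order $\log^{3/2}m$ for the hybrid architecture. For meshed grids, it grows like the square root of the number of AC loops, up to logarithmic factors. Both orders are attained in the worst case. This gives the reduced separation of nodal markets observed in~\cite{Hotz} a precise counterpart in terms of market power.

\appendices

\section{Proof of Theorem~\ref{thm:law}}\label{apx:law}

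Let $\chi$ be the density of $\delta\zeta$, so that $v_j(\chi)=v_j(\varphi)/\delta$. Write $a=a_p$ and define
\[
\chi_a(z)=\inf_{|x|\le a}\chi(z+x)\le\chi(z).
\]
As $\chi$ is quasiconcave, the infimum is attained at a vertex of the box, so $\chi_a$ is measurable.

The infimum can be taken one coordinate at a time. Each intermediate function is quasiconcave and at most $\chi$. Consider the step for coordinate $j$ on a line parallel to $e_j$. Every superlevel set is an interval and loses a length of at most $2a_j$. The integral over the line thus drops by at most $2a_j$ times the supremum of $\chi$ on that line. Hence,
\begin{equation}\label{eq:mass}
\int\chi_a\ge1-\sum_ja_jv_j(\chi).
\end{equation}

Let $\Phi=(1-\delta)h+\sum_{p'\ne p}\pi_{p'}$. Denote by $\Lambda_0(z)$ and $\Lambda(z)$ the minimizers of $\Phi(\lambda)-z\tran\lambda$ and of $\Phi(\lambda)+\pi_p(\lambda)-z\tran\lambda$. For $z$ interior to $\delta\sK_0$, both functions are coercive. Their minimizers are the subgradients at $z$ of the convex conjugates of $\Phi$ and $\Phi+\pi_p$. These conjugates are finite on the interior of $\delta\sK_0$ and therefore differentiable almost everywhere on it. So both minimizers are unique for almost every $z\in\delta\sK_0$.

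For $t>0$, convolve $\Phi$ and $\pi_p$ with a smooth probability density supported in the ball of radius $t$, and add $t\|\lambda\|^2$ to the former. Call the results $\Phi^t$ and $\pi^t$. Both are smooth and convex, and $|\nabla\pi^t|\le a$. By strong convexity, $\nabla\Phi^t$ and $\nabla\Phi^t+\nabla\pi^t$ are diffeomorphisms of $\nR^n$. Let $\Lambda_0^t$ and $\Lambda^t$ be their inverses. For bounded continuous $\psi\ge0$,
\begin{align*}
&\int\psi(\Lambda^t(z))\,\chi(z)\,\mathrm dz\\
&\quad=\int\psi\cdot\chi(\nabla\Phi^t+\nabla\pi^t)\det(\nabla^2\Phi^t+\nabla^2\pi^t)\,\mathrm d\lambda\\
&\quad\ge\int\psi\cdot\chi_a(\nabla\Phi^t)\det(\nabla^2\Phi^t)\,\mathrm d\lambda\\
&\quad=\int\psi(\Lambda_0^t(z))\,\chi_a(z)\,\mathrm dz .
\end{align*}
The inequality holds because adding a positive semidefinite matrix to a positive definite one does not decrease the determinant.

As $t\to0$, the smoothed functions converge locally uniformly. By convexity, their minimizers converge wherever the limit has a unique minimizer. Dominated convergence yields the same inequality for $\Lambda$ and $\Lambda_0$.

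Consequently, the distribution of the prices dominates the image of the measure $\chi_a(z)\,\mathrm dz$ under $\Lambda_0$. This image does not depend on the bid of $p$. Two probability distributions that dominate a common measure of mass $1-\varepsilon$ have distance at most $\varepsilon$, so~\eqref{eq:mass} completes the proof.

\section{Proof of Theorem~\ref{thm:routing}}\label{apx:routing}

The first three steps construct a matrix $R_0$ with $BR_0=I$ and ignore the voltage law. The fourth step restores it.

\subsubsection*{Step 1: Tree packing}
We use the following theorem of Bang-Jensen, Frank, and Jackson~\cite{BFJ}; see~\cite{Post} for the weighted form. Consider a rooted digraph with integer arc capacities in which every other node has at least as much incoming as outgoing capacity. Then there are weighted arborescences from the root, not necessarily spanning, that together respect the capacities and cover each node with a total weight of at least its maximum flow value from the root.

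Apply this with root $0$, replacing branch $k$ by two opposite arcs of capacity $c_k$. Real capacities follow by scaling and a limit, as there are finitely many arborescences. The maximum flow value of bus $j$ is at least $\tau_j$. We obtain trees $\sT_t$, each containing bus $0$ and at least one branch, and weights $w_t>0$ with
\begin{equation}\label{eq:packing}
\sum_{t:\,k\in\sT_t}w_t\le2c_k,\qquad\sum_{t:\,j\in\sT_t}w_t\ge\tau_j
\end{equation}
for every branch $k$ and every bus $j\ge1$.

\subsubsection*{Step 2: A dyadic basis for each tree}
List the buses of $\sT_t$ in depth-first preorder as $b_0=0,b_1,\ldots,b_r$. For $1\le i\le r$, let $i^-$ be obtained from $i$ by clearing its lowest nonzero binary digit. Let $A_t\in\nR^{n\times r}$ have the columns $w_t(e_{b_i}-e_{b_{i^-}})$, where $e_0=0$. They are linearly independent. The sequence $i,i^-,(i^-)^-,\ldots$ reaches $0$ in at most $L$ steps. Hence, for every bus $j\ge1$ of $\sT_t$,
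\begin{equation}\label{eq:rep}
e_j=A_tx_{t,j}\quad\text{with}\quad\|x_{t,j}\|\le\sqrt L/w_t .
\end{equation}

Let $F_t\in\nR^{m\times n}$ route the injections at the buses of $\sT_t$ to bus $0$ along $\sT_t$, so that $BF_tA_t=A_t$. The buses behind a branch $k\in\sT_t$ have consecutive indices $i_1,\ldots,i_2$. Column $i$ of $A_t$ causes a flow on $k$, of magnitude $w_t$, only if the interval $(i^-,i]$ contains $i_1$ or $i_2+1$. These intervals have at most $L$ different lengths, and those of equal length are disjoint. Therefore, row $k$ of $F_tA_t$ has norm at most $w_t\sqrt{2L}$. It is zero if $k\notin\sT_t$.

\subsubsection*{Step 3: Combining the trees}
Independent virtual loads on the trees would partly cancel. We align them by a determinant normalization in the manner of Lewis~\cite{Lewis}; related extremal couplings of Gaussian vectors appear in~\cite{Aras}. Over positive definite $Q\in\nR^{n\times n}$, minimize
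\[
\sum_t\tr\big((A_t\tran QA_t)^{1/2}\big)-\tfrac12\ln\det Q .
\]
The columns of all $A_t$ span $\nR^n$. The first term, a sum of the nuclear norms of $Q^{1/2}A_t$, is thus a norm of $Q^{1/2}$. Hence the objective tends to infinity as $Q$ becomes unbounded or singular, and a minimizer exists. With $G_t=A_t\tran QA_t\succ0$, stationarity reads
\begin{equation}\label{eq:lewis}
Q^{-1}=\sum_tA_tG_t^{-1/2}A_t\tran .
\end{equation}

Multiply~\eqref{eq:lewis} by $e_j\tran Q$ from the left and by $Qe_j$ from the right. All terms are nonnegative. For $j\in\sT_t$, we have $A_t\tran Qe_j=G_tx_{t,j}$ and $x_{t,j}\tran G_tx_{t,j}=[Q]_{j,j}$. Jensen's inequality in an eigenbasis of $G_t$ gives
\[
[Q]_{j,j}\ge\sum_{t:\,j\in\sT_t}x_{t,j}\tran G_t^{3/2}x_{t,j}
\ge[Q]_{j,j}^{3/2}\sum_{t:\,j\in\sT_t}\frac1{\|x_{t,j}\|}.
\]
By~\eqref{eq:packing} and~\eqref{eq:rep}, the last sum is at least $\tau_j/\sqrt L$. So the columns of $Q^{1/2}T$ have norm at most $\sqrt L$.

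The matrices $O_t=G_t^{-1/2}A_t\tran Q^{1/2}$ satisfy $O_tO_t\tran=I$. Define
\[
R_0=\sum_tF_tA_tO_t\,Q^{1/2}.
\]
Then $BR_0=I$ by~\eqref{eq:lewis}. By Step 2 and~\eqref{eq:packing}, the rows of $C^{-1}R_0Q^{-1/2}$ have norm at most $2\sqrt{2L}$. Thus $\hat R_0=C^{-1}R_0T$ satisfies
\begin{equation}\label{eq:g0}
\gamma_2(\hat R_0)\le2\sqrt2\,L .
\end{equation}

\subsubsection*{Step 4: The AC loops}
If $ZR_0=0$, take $R=R_0$. Otherwise, let the rows of $Y\in\nR^{r\times n}$ be a basis of the row space of $ZR_0T$, where now $r\le\ell$. By the Kiefer--Wolfowitz theorem~\cite{Kiefer}, there is a nonnegative diagonal matrix $\Omega$ of trace one such that $W=Y\Omega Y\tran$ is invertible and the columns of $W^{-1/2}Y$ have norm at most $\sqrt r$. Let
\[
P=(\Omega Y\tran W^{-1/2})(W^{-1/2}Y).
\]
Then $YP=Y$, and hence $ZR_0T(I-P)=0$.

The matrix $\Omega^{1/2}Y\tran W^{-1/2}$ has orthonormal columns. For a row vector $x$, it follows that
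\[
\|x\,\Omega Y\tran W^{-1/2}\|\le\|x\,\Omega^{1/2}\|\le\max_j|x_j| .
\]
Consequently, every matrix $X$ with $n$ columns satisfies
\begin{equation}\label{eq:proj}
\gamma_2(XP)\le\sqrt\ell\,\max_{k,j}|[X]_{k,j}| .
\end{equation}

By the definition of $\tau_j$, there are flows $f_j$ with $Bf_j=\tau_je_j$, $Zf_j=0$, and $|f_j|\le c$. Let $\hat R_1=C^{-1}[f_1,\ldots,f_n]$, whose entries have magnitude at most one. Define $R$ by
\[
C^{-1}RT=\hat R_0(I-P)+\hat R_1P=\hat R_0+(\hat R_1-\hat R_0)P .
\]
The first expression shows that $BR=I$ and $ZR=0$. The second, with~\eqref{eq:g0} and~\eqref{eq:proj}, gives
\[
\gamma_2(C^{-1}RT)\le2\sqrt2L+(1+2\sqrt2L)\sqrt\ell\le4L(1+\sqrt\ell\,).
\]

\section{Proof of Corollary~\ref{cor:nash}}\label{apx:nash}

Write $\zeta=B\eta$ with $|\eta|\le c$. For $\ell=0$, the network terms in~\eqref{eq:dual} equal
\[
\sum_k\big((1-\delta)c_k|[B\tran\lambda]_k|-\delta\eta_k[B\tran\lambda]_k\big).
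\]
Clipping all prices to $[-\bar\lambda,\bar\lambda]$ moves every price difference toward zero without reversing its sign. As $\delta\le1/2$, no summand increases. No $\pi_p$ increases either, because $\pi_p$ is nondecreasing in its bus price above $\bar\lambda$ and nonincreasing below $-\bar\lambda$. By uniqueness, all prices lie in $[-\bar\lambda,\bar\lambda]$ almost surely.

Now let $\pi_p$ be the true profit function. At such prices, its values lie in $[0,2\bar\lambda\bar a_p]$. Let $\lambda$ be the equilibrium price vector. Participant $p$ expects at least the profit of a deviation to its truthful bid. By Theorem~\ref{thm:main}(c), this is at least
\[
\E\,\pi_p(\lambda)-2\bar\lambda\bar a_p\Gamma s_p/\delta .
\]
The true welfare is the sum of the true profits and the operator's surplus. The latter is at least $(1-2\delta)h(\lambda)$ for any bids. Summation and~\eqref{eq:weak} complete the proof.

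\section{Proof of Corollary~\ref{cor:nonconvex}}\label{apx:nonconvex}

We use the generalization of Banaszczyk's theorem by Bansal, Dadush, Garg, and Lovett~\cite{Bansal}. It provides an absolute constant $\beta$ with the following property. Take finitely many finite subsets of the Euclidean unit ball, each with $0$ in its convex hull, and a convex body of standard Gaussian measure at least $1/2$. Then one vector can be selected from each subset such that the sum lies in $\beta$ times the body.

Let $\kappa=1/(4\beta)$ and $s=\max_ps_p$. Choose $\lambda$ as the minimizer of~\eqref{eq:dual} with $\zeta/2$ in place of $\zeta$. Appendix~\ref{apx:law} uses only that $\pi_p$ is convex, nonnegative, and has subgradients bounded by $a_p$. This remains true, so the influences are at most $2\Gamma s_p/\delta$.

The subdifferential of $\pi_p$ at $\lambda$ is the convex hull of the best responses. The optimality condition thus provides finite convex combinations $x_p$ of best responses and a maximizer $w$ in~\eqref{eq:rent} with
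\[
\sum_px_p=(1-\delta)w+\delta\zeta/2 .
\]
By Lemma~\ref{lem:noise}, every best response $y$ of $p$ satisfies $\|M^{1/2}(y-x_p)\|\le2\Gamma s$, and $M^{1/2}\sK$ has standard Gaussian measure at least $1/2$. Hence, there are best responses $y_p$ with
\[
\sum_p(y_p-x_p)\in2\beta\Gamma s\,\sK\subset(\delta/2)\,\sK .
\]
Then $\sum_py_p=(1-\delta)w+\delta\zeta'$ for some $\zeta'\in\sK$, and the proof of Theorem~\ref{thm:welfare} applies with $\zeta'$.

\section{Proof of Theorem~\ref{thm:mesh}}\label{apx:mesh}

We construct a grid whose line limits bound the Walsh--Hadamard transform of the injections. This transform is also used in reconstruction attacks on private data~\cite{Yekhanin}.

\subsubsection*{Construction}
There are buses $(t,x,\omega)$ for $0\le t\le d$, $x\in\{0,1\}^d$, and $\omega=\pm1$, and one further bus $o_x$ for each $x$. Let $x^{t\to b}$ denote $x$ with digit $t$ set to $b$. All lines have unit reactance and are placed as follows.
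\begin{itemize}
\item For $t\ge1$, bus $(t,x,\omega)$ is joined to $(t-1,x^{t\to0},\omega)$ and to $(t-1,x^{t\to1},(-1)^{x_t}\omega)$.
\item Bus $o_x$ is joined to $(0,x,1)$ and $(0,x,-1)$. The buses $o_x$ form a path that ends at the reference bus.
\item A \emph{weak line} joins $(d,x,1)$ and $(d,x,-1)$.
\end{itemize}
There are $n=N(2d+3)$ buses besides the reference bus and $m=4N(d+1)$ lines, so $\ell=m-n=N(2d+1)$. Each bus of layer $t<d$ has exactly two neighbors in layer $t+1$, and all degrees are at most four. The terminals are the buses $(0,x,1)$.

Let $y\in\nR^N$ be the injections at the terminals, with no injection at the other non-reference buses. Let $[D_t]_x$ be the voltage angle at $(t,x,1)$ minus that at $(t,x,-1)$. Define orthogonal matrices $U_t$ by
\[
[U_tD]_x=\big([D]_{x^{t\to0}}+(-1)^{x_t}[D]_{x^{t\to1}}\big)/\sqrt2 .
\]
Their product $U_d\cdots U_1$ is $H/\sqrt N$, where $H$ is the Walsh--Hadamard matrix with entries $\pm1$. Subtracting the power balances of $(t,x,1)$ and $(t,x,-1)$ yields
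\begin{align*}
3D_0-\sqrt2\,U_1\tran D_1&=y,\\
4D_t-\sqrt2\,U_tD_{t-1}-\sqrt2\,U_{t+1}\tran D_{t+1}&=0,\quad1\le t\le d,
\end{align*}
where the last term is absent for $t=d$.

Expressing $D_t$ in the orthonormal basis $U_t\cdots U_1$ decouples these equations. The result is $D_t=\alpha_tU_t\cdots U_1y$, where
\[
3\alpha_0-\sqrt2\alpha_1=1,\qquad4\alpha_t=\sqrt2(\alpha_{t-1}+\alpha_{t+1})
\]
for $1\le t\le d$, with $\alpha_{d+1}=0$. This system is irreducible and strictly diagonally dominant with nonpositive off-diagonal entries. It thus has a unique solution, and $\alpha_d>0$. The flows on the weak lines are $D_d=\alpha_dHy/\sqrt N$.

Give the weak lines the rating $\alpha_d/\sqrt N$ and all other lines the rating $1$. A unit transfer from a terminal to the reference bus loads the weak lines exactly to their rating. It causes a flow of at most $1$ on any line, since potential flows are acyclic. Hence $\tau_j=1$ at the terminals. Every feasible $y$ has $|[Hy]_x|\le1$ for all $x$, and therefore
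\begin{equation}\label{eq:ball}
\|y\|^2=\|Hy\|^2/N\le1 .
\end{equation}

\subsubsection*{Part (a)}
Let $q=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. Draw independent uniform bits $b_j$. Let all participants at terminal $j$ submit the seller bid if $b_j=0$ and the buyer bid if $b_j=1$. Then $y_j=qs(\sigma_j-b_j)$.

Given the other bits, the two distributions of $\sigma_j$ have distance at most $q\varepsilon\le1/2$, so they share a mass of at least $1/2$. As $(\sigma^2+(1-\sigma)^2)/2\ge1/4$, we obtain $\E(\sigma_j-b_j)^2\ge1/8$. By~\eqref{eq:ball}, $Nq^2s^2\le8$, and hence $s\le4\sqrt8\,\varepsilon/\sqrt N\le12\varepsilon/\sqrt N$.

\subsubsection*{Part (b)}
All consumers submit the buyer bid. Each generator submits either the seller bid or the \emph{withholding bid}, which has the cost $y^2/s$ on $[0,s/2]$ and the best response $s\sigma_j/2$. Accordingly, $y_j/s$ equals $2\sigma_j-1$ or $3\sigma_j/2-1$.

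Average~\eqref{eq:ball} over independent uniform choices of the generators. There are then a terminal $j$ and bids of the other generators such that the expectations of $(y_j/s)^2$ under the two bids of generator $j$ sum to at most $2/(Ns^2)$. By Markov's inequality, the two probabilities of $|y_j/s|>1/25$ sum to at most $1250/(Ns^2)\le1/8$.

Let the seller bid be the true characteristic of generator $j$, and suppose that $|y_j/s|\le1/25$. Under the truthful bid, $\lambda_j\in[0.48,0.52]$, and the profit is $s\lambda_j^2/2<0.14s$. Under the withholding bid, $\lambda_j\in[0.64,0.70]$, and the true profit is $3s\lambda_j^2/8>0.15s$. The claim follows.

\section{Proof of Theorem~\ref{thm:ac}}\label{apx:ac}

The first part follows from Theorems~\ref{thm:welfare} and~\ref{thm:law} with $\sK_0=\{Bf:|f|\le c\}$, together with Lemma~\ref{lem:noise} applied to $\sK_0$.

For the second part, combine the exact state behind $w$ and a relaxed state behind $\zeta$ with the weights $1-\delta$ and $\delta$. By convexity and~\eqref{eq:balance}, the result is a relaxed state for the dispatch. All relaxed states satisfy $|S_k|\le V_{\max}\bar I_k$. Compared to the exact state, $S_k$, $\bar u_k$, and $J_k$ thus change by at most $2\delta V_{\max}\bar I_k$, $\delta V_{\max}^2$, and $\delta\bar I_k^2$.

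On the segment between the two states, the gradients of $g_k$ with respect to $S_k$ and $\bar u_k$ have magnitude at most $2V_{\max}\bar I_k$ and $\bar I_k^2$. For all $J_k\in[0,\bar I_k^2]$, moreover,
\begin{equation}\label{eq:slope}
\frac{\partial g_k}{\partial J_k}=\bar u_k-\frac{|z_k|^2J_k}{2}\in\big[V_{\min}^2/2,\ V_{\max}^2\big].
\end{equation}
The combined state therefore satisfies $0\le g_k\le6\delta V_{\max}^2\bar I_k^2$.

Keep all $u_i$ and $S_k$ fixed and decrease $J_k$ until $g_k=0$. This is possible because $g_k\le0$ at $J_k=0$. Call the decrease $2\rho_k$. By~\eqref{eq:slope}, $\rho_k$ obeys the stated bound. The new state is exact and respects all voltage and branch limits, and branch $k$ draws $z_k\rho_k$ less from each of its ends.

\end{document}
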